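# Residuals of Stable Regressions with Smooth Errors Are Nearly an I.I.D. Sample: Level and Power of Residual-Based Independence Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence is often tested by regressing two variables on the conditioning set and passing the residuals to an independence test. The guarantees of that test assume *i.i.d.* data, which in-sample residuals are not. We prove one comparison theorem that covers the null hypothesis and the alternatives together. Suppose the error vector has a smooth log-density and satisfies a Poincaré inequality. Suppose also that the fit is stable, with uniform error at most $\rho$ and leverage at most $\rho^2$. Then, outside an event of probability $O(\rho^2\sqrt{n\log(1/\tau)})$, the residuals equal an *i.i.d.* sample from the error law, up to their order, a common shift and a perturbation of size $\tau\le 1/n$. Consequently, if $\rho^2\sqrt{n\log n}\to0$, every symmetric test based on the ranks of the residuals, or on their centered values rounded to polynomial precision, has asymptotically the same level and power as on the true errors. No sample splitting is needed. The threshold $\rho\approx n^{-1/4}$ is optimal up to a logarithmic factor, and neither smoothness nor rounding can simply be dropped.

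## Introduction

Deciding whether $x\perp\!\!\!\perp y\mid z$ is the basic step of constraint-based causal discovery. Under an additive noise model, it amounts to deciding whether two regression errors are independent. A common recipe therefore fits both regressions and tests the residuals (Ramsey 2014; Zhang et al. 2022).

Ren et al. (2023) follow this recipe with their Wavelet Independence Test (WIT), a permutation test built on correlations between multi-level wavelet mappings. They prove bounds on both types of error for *i.i.d.* observations, and then apply the test to least squares residuals. For a multi-level test this step is delicate. Once a wavelet is narrower than the fitting error, its value at a residual says little about its value at the true error. The usual argument, that the statistic changes little when errors are replaced by residuals, is then unavailable.

Earlier theory treats particular statistics or processes. Pierce and Kopecky (1979) studied the residual empirical process in linear models, and Mammen (1996) analyzed the bias that appears with about $\sqrt n$ regressors or more. Related expansions cover nonparametric fits (Müller, Schick, and Wefelmeyer 2007) and residual copulas (Neumeyer, Omelka, and Hudecová 2019). In conditional independence testing, validity is known for covariance-type and score statistics (Shah and Peters 2020; Petersen and Hansen 2021; Ai and Niu 2026) and for a class of partial copula statistics (Bergsma 2011). Several of these results need much less than we do. For example, Shah and Peters only constrain the product of the two regression errors, together with mild further conditions. However, these results do not control arbitrary statistics at fine scales.

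In a different direction, Han and Niles-Weed (2024) compare the whole law of randomly ordered *independent* observations with an *i.i.d.* law. This is the closest precedent for our type of conclusion. In-sample residuals fall outside that setting, since they are dependent and their joint law is often singular.

In this work, we compare the whole law of the unordered residuals with that of the errors. To our knowledge, no such comparison was available for in-sample fits. Our contributions are the following:

- For smooth errors and stable fits (Definitions 1 and 2), we couple the residuals with an *i.i.d.* sample. The coordinates of the error vector may be dependent, the design is arbitrary, and the fit may be nonlinear.
- Under the same assumptions, we transfer the level and power of every symmetric test on ranks, or on centered and rounded values, from errors to residuals. This includes WIT with any mother wavelet and any number of levels.
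- We derive an exact identity for the overlap of two residual laws in terms of a backfitting problem. It is the main tool of the proof.
- We give counterexamples for slower rates, for unrounded residuals, and for two non-smooth error laws used in the experiments of Ren et al.

We begin with the model and the assumptions. We then build up the coupling theorem, apply it to permutation tests, and describe its limits. The proofs are collected in the Appendix.

## Preliminaries

### Residual-Based Testing

We observe $Y=\mu+\varepsilon\in\mathbb R^{n\times m}$. The matrix $\mu$ holds the values of the regression function at the design points, and the rows $\varepsilon_i$ are *i.i.d.* with density $\varphi$ on $\mathbb R^m$. The design is fixed. A random design independent of the errors is handled by conditioning on it. For $m=2$, conditional independence is the hypothesis

$$\mathcal H_0:\ \varphi \text{ is the product of its marginals.}$$

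A regression method returns fitted values $\widehat\mu(Y)$. We define the fitting error map and the residuals by

$$F(x)=\widehat\mu(\mu+x)-\mu,\qquad r=Y-\widehat\mu(Y)=\varepsilon-F(\varepsilon).$$

For a matrix $w$ with rows $w_1,\dots,w_n$, let $\|w\|$ be the Frobenius norm and $\|w\|_\infty=\max_i|w_i|$. For a positive semidefinite $n\times n$ matrix $S$, let $\|w\|_S^2=\operatorname{tr}(w^\top Sw)$. The centering matrix is $G=I-\mathbf 1\mathbf 1^\top/n$. We assume $n\ge3$ and fix $K\geq1$. The letters $C,c$ denote positive constants that depend only on $K$ and $m$.

### Assumptions

**Definition 1. (Smooth Errors).** *The error law is $K$-smooth if $\varphi=e^{\ell}$ with $\ell\in C^4(\mathbb R^m)$, the derivatives $\nabla^2\ell,\nabla^3\ell,\nabla^4\ell$ have operator norm at most $K$, and $\mathbf{Var}_\varphi(g)\le K\,\mathbf E_\varphi|\nabla g|^2$ for all Lipschitz $g$.*

Invertible linear mixtures of independent Gaussian or logistic variables are $K$-smooth for some $K$. So is the sum of any bounded random vector, however dependent its coordinates, and an independent nondegenerate Gaussian vector. In that case the derivatives of $\ell$ are given by bounded conditional cumulants, and the variance inequality is proved by Bardet et al. (2018).

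**Definition 2. (Stable Fit).** *Let $\rho\ge n^{-1/2}$. The fit is $(K,\rho)$-stable if the following hold.*

1. *$P(\|F(\varepsilon)\|_\infty>\rho)\le 1/n$.*
2. *The map $GF$ is $1$-Lipschitz in some norm on $\mathbb R^{n\times m}$ that is invariant under row permutations.*
3. *There is a matrix $0\preceq S\preceq KI$ with $\max_iS_{ii}\le\rho^2$ such that, for all $x,x',w$,*
$$\langle F(x)-F(x'),w\rangle\le\|x-x'\|_S\,\|w\|_S .\tag{1}$$

The first condition is uniform accuracy. The other two concern only the algorithm and the design. We check them for one response column, with tuning parameters that do not depend on $Y$.

**Penalized least squares:** Minimize $\|y-f\|^2+f^\top\Omega f+\mathrm{pen}(f)$ over a linear subspace, where $\Omega\succeq0$ and $\mathrm{pen}$ is closed, proper and convex on that subspace. Let $S$ be the smoother matrix for $\mathrm{pen}=0$. Substituting $f=S^{1/2}\beta$ gives $\widehat\mu(y)=S^{1/2}\mathrm{prox}(S^{1/2}y)$ for a proximal map. Proximal maps are $1$-Lipschitz, so condition 2 holds in the Euclidean norm and (1) holds with this $S$. This covers least squares, kernel ridge regression, smoothing splines, and the Lasso on a fixed set of features. The numbers $S_{ii}$ are the usual leverages.

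**Kernel smoothing:** Let $\widehat\mu(y)=\Lambda^{-1}Ay$, where $A\succeq0$ has nonnegative entries and unit diagonal, and $\Lambda$ is the diagonal matrix of its row sums. Suppose these sums lie in $[d,Kd/2]$. Then (1) holds with $S=A/d+d\Lambda^{-1}A\Lambda^{-1}\preceq KI$, and $S_{ii}\le2/d$. Condition 2 holds in the norm $\max_i v_i-\min_i v_i+|\sum_i v_i|$.

If the columns are fitted separately, we add their matrices $S$ and take the maximum of their norms. This changes $K$ and $\rho^2$ in condition 3 by a factor of at most $m$.

### Concentration Inequalities

Let $\mathcal S_n$ be the symmetric group and $\Phi(x)=\prod_i\varphi(x_i)$. We use two known results. The first follows by Herbst's argument from the modified log-Sobolev inequality for random transpositions (Gao and Quastel 2003; Bobkov and Tetali 2006). The second follows from the Poincaré inequality, which tensorizes (Aida and Stroock 1994; Ledoux 2001).

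**Theorem 1. (Known Concentration Bounds).**

*(i) Suppose $f:\mathcal S_n\to\mathbb R$ satisfies $\frac1n\sum_{i,j}\big(f(\sigma)-f(\sigma\circ(ij))\big)_+^2\le v$ for every $\sigma$. Then, for uniform $\sigma$ and all $\lambda\ge0$, $\mathbf Ee^{\lambda(f-\mathbf Ef)}\le e^{C\lambda^2v}$.*

*(ii) If the errors are $K$-smooth and $g:\mathbb R^{n\times m}\to\mathbb R$ is $s$-Lipschitz with $Ks^2\le1$, then $\mathbf E_\Phi e^{g-\mathbf E_\Phi g}\le e^{Ks^2}$.*

## Residuals as an I.I.D. Sample

Throughout this section, the errors are $K$-smooth and the fit is $(K,\rho)$-stable. We shuffle the residuals and bound the $\chi^2$-distance of their law from $\Phi$ by the truncated second moment method (Ingster and Suslina 2003).

### Notations and Definitions

Fix $0<\tau\le1/n$ and put $L=\log(1/\tau)$. A permutation acts on rows by $(\sigma x)_{\sigma(i)}=x_i$. Define

$$F_\sigma(x)=(1-\tau)\,\sigma^{-1}GF(\sigma x),\qquad T_\sigma(x)=x-F_\sigma(x).$$

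Thus $F_\sigma$ is the centered and slightly shrunken fitting error when the design points are assigned according to $\sigma$. It is a strict contraction in the norm of condition 2, so $T_\sigma$ is a bi-Lipschitz bijection. Let $q_\sigma$ be the density of the sub-probability measure

$$A\mapsto P\big(T_\sigma(\varepsilon)\in A,\ \|F(\sigma\varepsilon)\|_\infty\le\rho\big).$$

For vectors in $\mathbb R^m$, put

$$\theta(x,a,b)=\ell(x-a)+\ell(x-b)-\ell(x)-\ell(x-a-b).$$

For matrices, put $\Gamma(x,a,b)=\sum_i\theta(x_i,a_i,b_i)$.

### The Overlap of Two Residual Laws

**Lemma 1. (Overlap Identity).** *For all $\sigma,\sigma'\in\mathcal S_n$ and $x\in\mathbb R^{n\times m}$, the equations*

$$a=F_\sigma(x-b),\qquad b=F_{\sigma'}(x-a)\tag{2}$$

*have a unique solution. Let $J$ and $J'$ be the Jacobians of $F_\sigma$ at $x-b$ and of $F_{\sigma'}$ at $x-a$. Let $\mathcal A$ be the event that $\|F(\sigma(x-b))\|_\infty\le\rho$ and $\|F(\sigma'(x-a))\|_\infty\le\rho$. Then*

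$$\int\frac{q_\sigma q_{\sigma'}}{\Phi}=\mathbf E_{x\sim\Phi}[W],\qquad W=\mathbf 1_{\mathcal A}\,\frac{e^{\Gamma(x,a,b)}}{\det(I-JJ')}.\tag{3}$$

The equations (2) are backfitting equations (Buja, Hastie, and Tibshirani 1989) for two relabelled copies of the design. Each density $q_\sigma$ may be nearly singular, because $\det(I-J)$ may be tiny. These determinants cancel in (3), and only the interaction between the two fits remains.

### Bounds on the Overlap

From now on, $x\sim\Phi$ and the uniform permutations $\sigma,\sigma'$ are independent. Put

$$S_\sigma=(S_{\sigma(i)\sigma(j)})_{i,j},\qquad P=GS_\sigma G,\qquad P'=GS_{\sigma'}G,\qquad D=\operatorname{tr}(PP').$$

Let $H_i=-\nabla^2\ell(x_i)$, and let $Hw$ be the matrix with rows $H_iw_i$. The two fits without feedback are $a^0=F_\sigma(x)$ and $b^0=F_{\sigma'}(x)$. We truncate them in two ways:

- $\hat a=a^0/\max\{1,\|a^0\|_\infty/(4\rho)\}$, and likewise $\hat b$.
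- $\bar a$ is obtained by projecting each row of $a^0$ onto the ball of radius $4\rho$, and likewise $\bar b$.

Let $M=\Gamma(x,\bar a,\bar b)$ and $\zeta=C_0\rho^2\sqrt{nL}$. The constant $C_0\ge1$ is chosen later, and the constants in Lemmas 2–4 do not depend on it. Define the events

$$\mathcal E=\Big\{\max\big(\sqrt D,\ \|\hat a\|_{P'},\ \|H\hat a\|_{P'},\ \|\hat b\|_P,\ \|H\hat b\|_P\big)\le\zeta\Big\},$$

$$\mathcal B=\mathcal E\cap\{\|a^0\|_\infty\le4\rho,\ \|b^0\|_\infty\le4\rho\}.$$

**Lemma 2. (Near Orthogonality).** *If $C_0\ge C$, then $\Pr(\mathcal E^c)\le5\exp(-cC_0^2n\rho^2L)$.*

**Lemma 3. (Removal of Feedback).** *Almost surely, $W\le\exp(Cn\rho^2L)$. If $\zeta\le c$, then $W\mathbf 1_{\mathcal E}\le\mathbf 1_{\mathcal B}\exp(M+C\zeta^2)$.*

**Lemma 4. (Exponential Moment).** *Let $\Sigma$ be the event that $\Pr(\mathcal E^c\mid\sigma,\sigma')\le1/n$. If $\zeta\le c$, then $\mathbf E[\mathbf 1_\Sigma\mathbf 1_{\mathcal B}e^M]\le e^{C\zeta^2}$.*

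Combining the four lemmas gives our main result.

**Theorem 2. (Coupling with an I.I.D. Sample).** *Suppose the errors are $K$-smooth and the fit is $(K,\rho)$-stable. For every $0<\tau\le1/n$, on an enlarged probability space, there are i.i.d. vectors $\varepsilon'_1,\dots,\varepsilon'_n$ with density $\varphi$, a random permutation $\pi$ and a random vector $s\in\mathbb R^m$ such that*

$$\Pr\Big(\max_i|r_{\pi(i)}+s-\varepsilon'_i|>\tau\Big)\le C\rho^2\sqrt{n\log(1/\tau)}.\tag{4}$$

The precision $\tau$ can be far smaller than the fitting error $\rho$, or than the spacing between sample points. This is possible because $\varepsilon'$ is a new sample and not the actual errors. The relabelling $\pi$ hides the design, so the theorem does not concern statistics that use the covariates together with the residuals.

## Permutation Tests on Residuals

**Definition 3. (Rounded and Ranked Samples).** *For $x\in\mathbb R^{n\times m}$ and $0<\eta\le1$, let $\mathrm{Round}_\eta(x)$ be the unordered list of the rows of $Gx$, with each entry rounded down to a multiple of $\eta$. Let $\mathrm{Rank}(x)$ be the unordered list of the rows of the matrix of column-wise ranks.*

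**Theorem 3. (Bound in Total Variation).** *Suppose the errors are $K$-smooth and the fit is $(K,\rho)$-stable. With $\delta(\eta)=C\rho^2\sqrt{n\log(n/\eta)}$, the laws of these samples satisfy*

$$d_{\rm TV}\big(\mathrm{Round}_\eta(r),\mathrm{Round}_\eta(\varepsilon)\big)\le\delta(\eta),\qquad d_{\rm TV}\big(\mathrm{Rank}(r),\mathrm{Rank}(\varepsilon)\big)\le\delta(1).\tag{5}$$

**Procedure:** Let $m=2$. Fit both regressions on all $n$ observations and form $\mathrm{Round}_\eta(r)$. Compute any statistic of this sample, and recompute it after each of $B$ uniform permutations of one column. Reject if the usual permutation p-value is at most $\alpha$. One may use $\mathrm{Rank}(r)$ instead, in which case $\delta(1)$ replaces $\delta(\eta)$ below.

**Type I error:** Under $\mathcal H_0$, the two columns of $\varepsilon$ remain independent and exchangeable after centering and rounding, or after ranking. The test therefore has level $\alpha$ on the true errors. A randomized procedure cannot increase total variation, so on the residuals its level is at most $\alpha+\delta(\eta)$.

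**Type II error:** For the same reason, the rejection probabilities on residuals and on true errors differ by at most $\delta(\eta)$ under every alternative that satisfies the assumptions. The bound is uniform over error laws and over statistics, and both may change with $n$. For WIT it does not depend on the mother wavelet, the number of levels, the regularization constant or $B$. It applies equally to statistics that tune themselves on the residuals, and to estimators and confidence sets computed from the same summaries.

**Corollary 1. (Least Squares).** *Suppose the errors are $K$-smooth with mean zero. Suppose the columns of $\mu$ lie in a subspace of dimension $p\geq1$ on which we fit by least squares, with maximal leverage $h$. Then (5) holds with*

$$\delta(\eta)=Ch(\log n)^2\sqrt{n\log(n/\eta)}.$$

For $h=O(p/n)$ and $\eta=n^{-k}$ with fixed $k$, this tends to zero when $p=o(\sqrt n/\log^{5/2}n)$.

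## Limits of the Guarantee

In the following examples, $m=2$, $\mathcal H_0$ holds, and $B\ge1/\alpha-1$ is fixed. The sample size is even, and the *two-group fit* is least squares on the indicators of two groups of size $n/2$.

**Theorem 4. (Counterexamples).**

*(a) Rate. Let the errors be standard Gaussian and $\eta=1/n$. If $\rho\le1$ and $\sqrt n\rho^2\to\infty$, there is a $(1,\rho)$-stable fit for which the covariance permutation test on $\mathrm{Round}_\eta(r)$ rejects with probability tending to $1$. For correctly specified least squares with an intercept and $p/\sqrt n\to\infty$, the first distance in (5) tends to $1$.*

*(b) Smoothness. Let each error coordinate be a centered $\chi^2(1)$ or $\mathrm{Be}(0.2,0.4)$ variable. For the two-group fit, some permutation test on $\mathrm{Rank}(r)$ rejects with probability at least $1/2-o(1)$.*

*(c) Rounding. Let the errors be standard Gaussian. For the two-group fit, some permutation test on the unordered, centered, unrounded residuals rejects with probability tending to $1$.*

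## Conclusion

For smooth errors and stable fits that converge slightly faster than $n^{-1/4}$, the unordered in-sample residuals behave like an *i.i.d.* sample, up to a shift and at any polynomial precision. Level and power guarantees proved for *i.i.d.* data therefore carry over to residual-based conditional independence testing, with an additive error that does not depend on the statistic. We have not optimized the constants or run experiments. Heavy-tailed errors, data-driven tuning of the regression, and discontinuous fits such as trees remain open.

## Appendix

### Basic Estimates

Since $n\rho^2\ge1$ and $L\ge\log n\ge1$, we have $1/n\le\rho^2\le n\rho^4\le\zeta^2$.

We can write

$$\theta(x_i,a,b)=-\int_0^1\!\!\int_0^1\nabla^2\ell(x_i-sa-tb)[a,b]\,ds\,dt.$$

For $|a|,|b|\le4\rho$, Definition 1 therefore gives

$$|\theta|+|\nabla_x\theta|+|\nabla_a\theta-H_ib|+|\nabla_b\theta-H_ia|\le C\rho^2,\qquad\|\nabla_a\nabla_b\theta\|_{\rm op}\le K,\tag{6}$$

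$$\theta=H_i[a,b]+\tfrac12\nabla^3\ell(x_i)[a,a,b]+\tfrac12\nabla^3\ell(x_i)[a,b,b]+O(\rho^4).\tag{7}$$

The matrix $P$ has zero row sums, $P\preceq KI$, and $\operatorname{tr}P\le n\rho^2$. By the triangle inequality, $\sqrt{P_{ii}}=\|Ge_i\|_{S_\sigma}\le2\rho$.

Let $\Delta=F_\sigma(x)-F_\sigma(x')$ and $d=\|x-x'\|_{S_\sigma}$. Then

$$\langle\Delta,w\rangle\le d\|w\|_P,\qquad\|\Delta\|_\infty\le2\rho d,\qquad\|\Delta\|\le\sqrt Kd,\qquad\|\Delta\|_{P'}\le\sqrt D\,d.\tag{8}$$

The first inequality is (1) applied to $G\sigma w$. For the others, take $w$ supported on one row, $w=\Delta$, and $w=P'\Delta$, and use $\|P^{1/2}P'^{1/2}\|=\sqrt D$. The same bounds hold with $\sigma$ and $\sigma'$ exchanged.

### Proof of Lemma 1

The right side of (2) is a strict contraction in $(a,b)$. Hence (2) has a unique solution, and this solution is Lipschitz in $x$.

Given $u\in\mathbb R^{n\times m}$, put

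$$a=T_\sigma^{-1}(u)-u,\qquad b=T_{\sigma'}^{-1}(u)-u,\qquad x=u+a+b.$$

Then $T_\sigma^{-1}(u)=x-b$ and $T_{\sigma'}^{-1}(u)=x-a$, so (2) holds. Conversely, if $(a,b)$ solves (2) at $x$, then $u=x-a-b$ equals both $T_\sigma(x-b)$ and $T_{\sigma'}(x-a)$. Thus $u\mapsto x$ is a bi-Lipschitz bijection. Almost everywhere, its Jacobian is

$$(I-J)^{-1}+(I-J')^{-1}-I=(I-J)^{-1}(I-JJ')(I-J')^{-1}.$$

All three factors have positive determinant, because $J$, $J'$ and $JJ'$ have spectral radius below $1$. By the change of variables formula,

$$\frac{q_\sigma(u)q_{\sigma'}(u)}{\Phi(u)}=\frac{\mathbf 1_{\mathcal A}\,\Phi(x-b)\,\Phi(x-a)}{\Phi(x-a-b)\det(I-J)\det(I-J')}=\frac{\mathbf 1_{\mathcal A}\,\Phi(x)\,e^{\Gamma(x,a,b)}}{\det(I-J)\det(I-J')}.$$

Integrating, and changing variables from $u$ to $x$, gives (3). ∎

### Proof of Lemma 2

Let $w$ be a fixed matrix with $n$ rows, any number of columns, and $\|w\|_\infty\le4K\rho$. Consider $f(\sigma)=\|w\|_P$.

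The matrix $\mathbf EP$ is invariant under relabelling and has zero row sums. Hence $\mathbf EP=\frac{\operatorname{tr}P}{n-1}G$, and $\mathbf Ef^2\le Cn\rho^4$. In particular, $\mathbf Ef\le\zeta/2$ when $C_0\ge C$.

Next, $f(\sigma)$ is the maximum of $\sum_i\langle y_{\sigma(i)},w_i\rangle$ over $y=(GSG)^{1/2}v$ with $\|v\|\le1$. Every such $y$ has $\|y\|^2\le K$. For a maximizer $y$ at $\sigma$,

$$f(\sigma)-f(\sigma\circ(ij))\le\langle y_{\sigma(i)}-y_{\sigma(j)},w_i-w_j\rangle\le C\rho\,(|y_{\sigma(i)}|+|y_{\sigma(j)}|).$$

So Theorem 1(i) applies with variance parameter $C\rho^2$, and

$$\Pr(f>\zeta)\le\exp(-c\zeta^2/\rho^2)=\exp(-cC_0^2n\rho^2L).$$

Apply this, conditionally on $(x,\sigma')$, to $w=\hat b$, to $w=H\hat b$, and to $w=P'^{1/2}$. In the last case $\|w\|_P=\sqrt D$. The two terms involving $\hat a$ are symmetric, and a union bound finishes the proof. ∎

### Proof of Lemma 3

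**The determinant.** By (8), $\langle Jv,w\rangle\le\|v\|_{S_\sigma}\|w\|_P$. Hence $J=P^{1/2}NS_\sigma^{1/2}$ with $\|N\|_{\rm op}\le1$, where $n\times n$ matrices act on each of the $m$ columns. Likewise $J'=P'^{1/2}N'S_{\sigma'}^{1/2}$. The eigenvalues $\lambda_k$ of $JJ'$ are those of

$$N\,(S_\sigma^{1/2}P'^{1/2})\,N'\,(S_{\sigma'}^{1/2}P^{1/2}).$$

Since $P'=GP'G$ and $P=GPG$, each bracket has squared Frobenius norm $mD$. The product has trace norm at most $mD$, so Weyl's inequality gives $\sum_k|\lambda_k|\le mD$. Also $|\lambda_k|\le1-\tau$ by condition 2. By convexity of $-\log(1-t)$,

$$-\log\det(I-JJ')\le\begin{cases}2mDL&\text{always},\\ 2mD&\text{if } mD\le1/2.\end{cases}\tag{9}$$

On $\mathcal A$ we have $\|a\|_\infty,\|b\|_\infty\le2\rho$, so $\Gamma(x,a,b)\le Cn\rho^2$ by (6). Since $D\le Kn\rho^2$, the first claim follows.

**The feedback.** We now work on $\mathcal A\cap\mathcal E$, and put $\gamma=\|a\|_{P'}+\|b\|_P$. We have $a-a^0=F_\sigma(x-b)-F_\sigma(x)$. The matrix $b$ is centered, so (8) applies with $d=\|b\|_{S_\sigma}=\|b\|_P\le\gamma$.

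It follows that $\|a^0\|_\infty\le2\rho(1+\gamma)$. By the definition of $\hat a$, this gives $\|a^0\|_{P'}\le\zeta(1+\gamma)$, and hence

$$\|a\|_{P'}\le\zeta(1+\gamma)+\zeta\|b\|_P.$$

Adding the symmetric bound for $b$ gives $\gamma\le2\zeta+3\zeta\gamma$. For $\zeta\le1/6$ we obtain $\gamma\le4\zeta\le1$.

Therefore $\|a^0\|_\infty,\|b^0\|_\infty\le4\rho$. So $\mathcal B$ holds, and neither truncation changes $a^0$ or $b^0$. By (6),

$$\begin{aligned}\Gamma(x,a,b)-M\le{}&\langle a-a^0,Hb^0\rangle+\langle b-b^0,Ha^0\rangle+K\|a-a^0\|\,\|b-b^0\|\\&+C\rho^2\sqrt n\,\big(\|a-a^0\|+\|b-b^0\|\big).\end{aligned}$$

By (8) and the definition of $\mathcal E$, each inner product is at most $\gamma\zeta$, and each norm is at most $\sqrt K\gamma$. The right side is thus at most $C\zeta^2$. Finally, (9) gives $-\log\det(I-JJ')\le2m\zeta^2$. ∎

### Proof of Lemma 4

Let $g(\sigma,\sigma')=\mathbf E_xM$.

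**Step 1: concentration in $x$.** Fix $(\sigma,\sigma')$ in $\Sigma$, and regard $\mathcal B$ as a set of values of $x$. Its complement has probability at most $3/n$, by the definition of $\Sigma$ and condition 1.

Take $x,\tilde x\in\mathcal B$, with fits $a^0,b^0$ and $\tilde a^0,\tilde b^0$. Pass from $\Gamma(x,a^0,b^0)$ to $\Gamma(\tilde x,\tilde a^0,\tilde b^0)$ by changing first $a^0$, then $x$, then $b^0$. Write $\tilde H$ for $H$ at $\tilde x$. By (6),

$$\begin{aligned}|M(x)-M(\tilde x)|\le{}&|\langle a^0-\tilde a^0,Hb^0\rangle|+|\langle b^0-\tilde b^0,\tilde H\tilde a^0\rangle|\\&+C\rho^2\sqrt n\,\big(\|a^0-\tilde a^0\|+\|x-\tilde x\|+\|b^0-\tilde b^0\|\big).\end{aligned}$$

Since both points lie in $\mathcal B$, we have $\|Hb^0\|_P\le\zeta$ and $\|\tilde H\tilde a^0\|_{P'}\le\zeta$. By (8), the right side is at most $C\zeta\|x-\tilde x\|$.

So $M$ is $C\zeta$-Lipschitz on $\mathcal B$, and $|M|\le Cn\rho^2$ everywhere. By McShane's extension theorem and truncation, there is a $C\zeta$-Lipschitz function $\widetilde M$ on $\mathbb R^{n\times m}$ that equals $M$ on $\mathcal B$ and obeys the same uniform bound. Then

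$$|\mathbf E_x\widetilde M-g(\sigma,\sigma')|\le Cn\rho^2\cdot 3/n\le C\zeta^2.$$

Theorem 1(ii) now gives

$$\mathbf E_x[\mathbf 1_{\mathcal B}e^M]\le\exp\big(g(\sigma,\sigma')+C\zeta^2\big).\tag{10}$$

**Step 2: concentration in the permutation.** Let $\sigma,\sigma'$ be arbitrary, and let a star denote the exchange of rows $i$ and $j$. From the definition of $F_{\sigma'}$,

$$F_{\sigma'\circ(ij)}(x)=\big(F_{\sigma'}(x^*)\big)^*.\tag{11}$$

Consider $g(\sigma,\sigma')-g(\sigma,\sigma'\circ(ij))$. Rows $i$ and $j$ contribute $O(\rho^2)$. The other rows contribute $\mathbf E[\Psi(x,x)-\Psi(x,x^*)]$, where, for $v,v'\in\{x,x^*\}$,

$$\Psi(v,v')=\sum_{k\ne i,j}\theta\big(x_k,\bar a_k(v),\bar b_k(v')\big).$$

The matrices $x$ and $x^*$ have the same law and agree outside rows $i,j$. This contribution therefore equals

$$\tfrac12\,\mathbf E\big[\Psi(x,x)-\Psi(x,x^*)-\Psi(x^*,x)+\Psi(x^*,x^*)\big].$$

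By the last bound in (6), its absolute value is at most

$$K\,\mathbf E\big[\|\bar a(x)-\bar a(x^*)\|\,\|\bar b(x)-\bar b(x^*)\|\big].$$

Projection onto a ball is $1$-Lipschitz, and $\|x-x^*\|_{S_\sigma}\le2\rho|x_i-x_j|$. By (8), each of the two norms is at most $C\rho|x_i-x_j|$. The Poincaré inequality gives $\mathbf E|x_i-x_j|^2\le2mK$. Hence a transposition changes $g$ by at most $C\rho^2$.

By exchangeability of the rows of $x$, the function $g$ depends only on $\sigma'\sigma^{-1}$. Theorem 1(i) gives

$$\mathbf Ee^{g}\le\exp(\mathbf EM+Cn\rho^4).\tag{12}$$

**Step 3: the mean.** Given $x$, the rows $\bar a_i$ and $\bar b_i$ are independent with a common mean $u_i(x)$. By (7),

$$\mathbf E[\theta(x_i,\bar a_i,\bar b_i)\mid x]\le C\big(|u_i|^2+\rho^2|u_i|+\rho^4\big)\le C\big(|u_i|^2+\rho^4\big).$$

By (11), $u_j(x)=u_i(x^*)$. So (8) gives $|u_i-u_j|\le4\rho^2|x_i-x_j|$.

The average of the rows of $\bar a$ vanishes when $\|F(\sigma x)\|_\infty\le\rho$, and always has norm at most $4\rho$. By condition 1 and Jensen's inequality,

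$$\mathbf E\Big|\frac1n\sum_ju_j\Big|^2\le\frac{16\rho^2}{n}\le16\rho^4.$$

These two facts give $\mathbf E|u_i|^2\le C\rho^4$, and so $\mathbf EM\le Cn\rho^4$. Together with (10) and (12), this proves the lemma. ∎

### Proof of Theorem 2

We choose $C_0$ below, depending only on $K$ and $m$. We may assume $\zeta\le c$, and hence $\rho\le1/2$, since otherwise (4) is trivial for large $C$.

Let $q=\mathbf E_\sigma q_\sigma$. Markov's inequality gives $\Pr(\Sigma^c)\le n\Pr(\mathcal E^c)$. By Lemmas 1–4,

$$\int\frac{q^2}{\Phi}=\mathbf EW\le e^{C\zeta^2}+5(n+1)\exp\big((C-cC_0^2)\,n\rho^2L\big).$$

Since $n\rho^2L\ge\log n$, a large enough $C_0$ makes the last term at most $1/n$. Condition 1 gives $\int q\ge1-1/n$. By the Cauchy–Schwarz inequality,

$$\Big(\int|q-\Phi|\Big)^2\le\int\frac{q^2}{\Phi}-2\int q+1\le C\zeta^2.$$

Let $\pi$ be uniform and independent of $\varepsilon$. We have $T_\sigma(\varepsilon)=\sigma^{-1}T_{\rm id}(\sigma\varepsilon)$, and $\sigma\varepsilon$ has law $\Phi$. So $q$ is the density of $\pi^{-1}T_{\rm id}(\varepsilon)$ restricted to the event $\|F(\varepsilon)\|_\infty\le\rho$.

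By maximal coupling, there is $\varepsilon'\sim\Phi$ such that, with probability at least $\int\min(q,\Phi)\ge1-C\zeta$, this event holds and $\varepsilon'_i=T_{\rm id}(\varepsilon)_{\pi(i)}$ for all $i$. Put $s=\frac1n\sum_iF(\varepsilon)_i$. Then

$$T_{\rm id}(\varepsilon)_i=r_i+s+\tau\,(GF(\varepsilon))_i.$$

On the event above, the last term has norm at most $2\rho\tau\le\tau$. ∎

### Proof of Theorem 3

For $v\in\mathbb R^m$, the Kullback–Leibler divergences from $\varphi$ to its shifts by $v$ and $-v$ sum to

$$\mathbf E[2\ell(\varepsilon_1)-\ell(\varepsilon_1+v)-\ell(\varepsilon_1-v)]\le K|v|^2.$$

By Pinsker's inequality, $\|\varphi-\varphi(\cdot+v)\|_{L^1}\le\sqrt{2K}|v|$. Each marginal density therefore has total variation, and hence supremum, at most $C$. The same is true for each entry of $G\varepsilon'$, which is $(1-1/n)$ times an entry of $\varepsilon'$ plus an independent variable. Any density $f$ of total variation at most $C$ satisfies $\sum_{j\in\mathbb Z}f(t+j\eta)\le1/\eta+C$.

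Apply Theorem 2 with $\tau=\eta/n^3$. On the coupling event, corresponding entries of $Gr$ and $G\varepsilon'$ differ by at most $2\tau$. Their roundings agree unless some entry of $G\varepsilon'$ lies within $2\tau$ of $\eta\mathbb Z$. This has probability at most $Cn\tau/\eta\le C/n$.

For ranks, take $\eta=1$. On the coupling event, the ranks agree unless two entries in one column of $\varepsilon'$ lie within $2\tau$ of each other. This has probability at most $Cn^2\tau=C/n$. Since $\varepsilon'$ has the law of $\varepsilon$, both bounds in (5) follow. ∎

### Proof of Corollary 1

Here $F(x)=Sx$, where $S$ is the hat matrix, and $h\ge p/n\ge1/n$. Each entry of $S\varepsilon$ has mean zero and is a $\sqrt h$-Lipschitz function of $\varepsilon$. By Theorem 1(ii), its absolute value exceeds $t\sqrt{Kh}$ with probability at most $2e^{1-t}$. A union bound gives condition 1 with $\rho=C\sqrt h\log n$. Conditions 2 and 3 were checked in the Preliminaries, so Theorem 3 applies. ∎

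### Proof of Theorem 4

**(a)** Let $z\in\{\pm1\}^n$ have sum zero. Let both columns of $\mu$ equal $\rho z/\sqrt2$, and let $\widehat\mu\equiv0$. This fit is stable with $S=0$. The sample covariance of the residuals is $\rho^2/2+O_P(n^{-1/2})$, while each permuted covariance is $O_P(n^{-1/2})$. Rounding changes these by $O_P(1/n)$. So the observed value exceeds all $B$ permuted values with probability tending to $1$.

For least squares, the sum of squares of the first centered column has law $\chi^2_{n-p}$ for $r$ and $\chi^2_{n-1}$ for $\varepsilon$. Rounding changes it by $O_P(1)$. The means differ by $p-1$ and the standard deviations are $O(\sqrt n)$, so the two laws separate.

**(b)** The residuals do not change if we use the uncentered errors $e_i\ge0$. For both laws, $\Pr(e_i\le t)\ge c\sqrt t$ on $[0,1]$. Let $k=\lceil n^{0.6}\rceil$, and consider one column.

By the central limit theorem, the two group means differ by more than $n^{-0.6}$ with probability tending to $1$. With probability tending to $1$, each group also contains at least $cn^{0.7}\ge k$ errors below $n^{-0.6}$. In the group with the larger mean, these points have residuals below every residual of the other group. The $k$ lowest residuals then all lie in the group with the larger mean.

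The two columns select different groups with probability $1/2$. Let the statistic be the indicator that no observation is among the $k$ lowest in both columns. Its observed value is $1$ with probability at least $1/2-o(1)$. Each permuted value is $1$ with probability at most $(1-k/n)^k\to0$.

**(c)** Let the statistic be the indicator that both columns sum to zero on a common set of $n/2$ observations. Its observed value is $1$. Almost surely, the two groups are the only sets of that size on which a column of residuals sums to zero. A permuted value is therefore $1$ only if the permutation preserves the partition into groups. This has probability $2/\binom{n}{n/2}\to0$. ∎
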